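# The Value of a Demand Budget in Robust Multicovers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust Min-$q$-Multiset Multicover, suppliers must be placed so that every demand vector within given intervals and below a total budget can be served. We ask how much the budget saves, compared with planning for the largest demand everywhere.

We show that the saved capacity is governed by the cost of cutting the locations into districts in which the budget is not binding. If every region has at most $d$ neighboring locations, the two quantities differ by a factor of at most $d$, and this factor is optimal. For arbitrary degrees we prove logarithmic bounds that allow a small change of the budget.

A polynomial-time algorithm finds an affine assignment rule that realizes an $\Omega(\varepsilon/\log 2\gamma)$ share of the best saving for budget $(1+\varepsilon)\gamma$, where $\gamma$ is the budget above the lower demand bounds. The logarithm is optimal for affine rules. Under the Exponential Time Hypothesis, the change of budget cannot be avoided.

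Using the weak 3-flow theorem, we transfer the structural bounds to integral suppliers whenever the neighborhoods overlap sufficiently.

## 1 Introduction

Many location problems are covering problems with capacities. In *$q$-Multiset Multicover*, introduced by Krumke, Schmidt and Streicher [15], suppliers are placed at locations, and each supplier serves up to $q$ clients from adjacent regions. In the robust version, the demand of each region lies in an interval and the total demand is bounded by a budget. Suppliers are placed first, and clients are assigned once the demand is known. This version is strongly NP-hard, and even testing a placement is co-NP-complete [15]. It was motivated by the placement of emergency doctors and was later extended to mobile medical units [6].

The budget is there to make the solution cheaper than the *worst case solution*, which serves all upper demand bounds at once. In [15] the two are compared experimentally, and it is observed that they can coincide, for instance when the neighborhoods are disjoint. It seems not to have been asked which property of an instance determines the size of the saving, or how much of it can be realized efficiently. Approximation ratios for the total cost do not answer this, since a solution within a factor of two of the optimum may save nothing.

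A standard way to make such models tractable is to let the assignment depend affinely on the demand. For budgeted uncertainty and a non-negative recourse matrix, El Housni and Goyal [8] proved that affine rules approximate the total cost within $O(\log n/\log\log n)$, where $n$ is the number of variables. They also showed that the gap can be unbounded when the recourse is a network flow, as it is here. We obtain a tight guarantee in our setting by measuring the saving.

Our methods come from graph partitioning. Even, Naor, Rao and Schieber [9] used spreading metrics to cut graphs into small pieces. The closest work is that of Lee [16], who gave a bicriteria $O(\log k)$-approximation for deleting few vertices so that all components have size at most $k$. We show that the dual of a weighted variant of his relaxation describes affine assignment rules. That small separators *limit* the saving is the analogue of a bound for local codes by Bravyi, Poulin and Terhal [5]. Baspin [2] proved a converse of that bound in Euclidean space and a partial converse on expanders.

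In this paper we prove that cheap partitions into districts are essentially the only obstacle to saving capacity, on every graph. For emergency doctors, this determines how the benefit of a budget decays on large maps. For codes over large fields, it gives a constant-factor converse of the separator bound on all sufficiently overlapping layouts of bounded degree.

Section 2 defines the saving and the districting cost, and Section 3 compares them. Section 4 contains the algorithm. Integral suppliers are treated in Section 5 and the two applications in Section 6. Hardness and tightness results are proved in Appendix A.

## 2 Problem definition and first bounds

Let $G=(I\cup J,E)$ be a bipartite graph with *locations* $I$ and *regions* $J$. We assume that $|I|\ge2$ and that every region $j$ has a nonempty neighborhood $N(j)$, and we set $d=\max_{j\in J}|N(j)|$. We write $x(F)=\sum_{i\in F}x_i$ and $t^+=\max\{t,0\}$.

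For integers $0\le a_j\le b_j$ and $\Gamma$, the set of *scenarios* is
$$\mathcal U=\{\xi\in\mathbb Z^J: a\le\xi\le b,\ \xi(J)\le\Gamma\}.$$
Put $w=b-a$ and $\gamma=\Gamma-a(J)$. From now on we call $\gamma$ the *budget* and assume $1\le\gamma\le w(J)$. Throughout, $0<\varepsilon\le1/2$.

A capacity vector $c\in\mathbb R^I$ is *robust* if every $\xi\in\mathcal U$ admits an assignment $y\in\mathbb R^E_{\ge0}$ with
$$\sum_{i\in N(j)}y_{ij}\ge\xi_j\quad\forall j\in J,\qquad \sum_{j\in N(i)}y_{ij}\le c_i\quad\forall i\in I.\tag{1}$$
For $T\subseteq I$, let $J[T]=\{j:N(j)\subseteq T\}$ and call $e_\gamma(T)=(w(J[T])-\gamma)^+$ the *excess* of $T$. By the Max-Flow-Min-Cut Theorem, as in the set formulation of [15], $c$ is robust if and only if
$$c(T)\ge r_\gamma(T):=b(J[T])-e_\gamma(T)\qquad\forall T\subseteq I.\tag{2}$$
These inequalities imply $c\ge0$. We use them to define robustness for every positive real budget.

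Let $\mathrm{OPT}(\gamma)$ be the minimum of $x(I)$ over all $x\in\mathbb Z^I$ for which $qx$ is robust. The worst case solution uses $\mathrm{OPT}(w(J))$ suppliers.

**Problem 1** (Budget Saving).

**Instance:** A graph $G$, demand bounds $a,b$ and a budget $\gamma$ as above, for a fixed $q\in\mathbb Z_{>0}$.

**Question:** How large are the *supplier saving* $D(\gamma)$ and the *capacity saving* $\Delta(\gamma)$, defined by
$$D(\gamma)=\mathrm{OPT}(w(J))-\mathrm{OPT}(\gamma),\qquad \Delta(\gamma)=b(J)-\min\{c(I):c\text{ robust}\}\,?$$

**Definition 2.** The classes of a partition $\mathcal P$ of $I$ are called *districts*. A region is *cut* if it has neighbors in at least two districts, and $X(\mathcal P)$ is the set of cut regions. The *districting cost* is
$$\sigma(\gamma)=\min_{\mathcal P}\Big(b(X(\mathcal P))+\sum_{T\in\mathcal P}e_\gamma(T)\Big).$$

All three quantities are non-increasing in $\gamma$.

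**Observation 3.** We have $|D(\gamma)-\Delta(\gamma)/q|<|I|$ and $\Delta(\gamma)\le\sigma(\gamma)$.

*Proof.* Rounding up the entries of $c/q$ shows that both integral optima exceed their relaxations by an amount in $[0,|I|)$. For the second claim, add the inequalities (2) over the districts of a partition. ∎

The following theorem, proved in Appendix A, explains why our algorithm will be compared with a slightly larger budget. *Minimum $k$-Union* asks for $k$ members of a set family whose union is smallest.

**Theorem 4.** *For every fixed $q$, an instance of Minimum $k$-Union with optimum $\mu$ can be transformed in polynomial time into an instance with $D(\gamma)=\Delta(\gamma)/q=\mu$. Under the Exponential Time Hypothesis, neither saving can be approximated within a polylogarithmic factor in polynomial time.*

## 3 Classification of the saving

We first express the capacity saving as a fractional districting cost. A *fractional partition* gives a weight $\lambda_T\ge0$ to each nonempty $T\subseteq I$ such that $\sum_{T\ni i}\lambda_T=1$ for all $i\in I$. For such weights put $\ell_j=1-\sum_{T\supseteq N(j)}\lambda_T$.

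**Lemma 5.** *The capacity saving $\Delta(\gamma)$ is the minimum of*
$$\sum_{j\in J}b_j\ell_j+\sum_T\lambda_Te_\gamma(T)$$
*over all fractional partitions.*

*Proof.* The dual of minimizing $c(I)$ subject to (2), with free variables $c$, maximizes $\sum_T\lambda_Tr_\gamma(T)$ over all fractional partitions. Subtract this sum from $b(J)$. ∎

To round a fractional partition we use the correlated sampling of Kleinberg and Tardos [14].

**Theorem 6.** *Every instance satisfies $\sigma(\gamma)/d\le\Delta(\gamma)\le\sigma(\gamma)$.*

*Proof.* Let $\lambda$ be optimal in Lemma 5. Give each set $T$ with $\lambda_T>0$ an independent exponentially distributed time of rate $\lambda_T$. Every location chooses the earliest set containing it. Let $T'\subseteq T$ consist of the locations that choose $T$. The nonempty sets $T'$ form a partition, and each $i\in T$ lies in $T'$ with probability $\lambda_T$.

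If region $j$ is cut, then the earliest set meeting $N(j)$ does not contain $N(j)$. The sets meeting $N(j)$ have total rate at least one. For each $i\in N(j)$, the sets that contain $i$ but not all of $N(j)$ have total rate $\ell_j$. Hence $j$ is cut with probability at most $d\ell_j$.

It remains to bound the excess. If $w(J[T])=0$, then $e_\gamma(T')=0$. Otherwise, since $(t-\gamma)^+/t$ is non-decreasing for $t>0$,
$$e_\gamma(T')\le\frac{w(J[T'])}{w(J[T])}\,e_\gamma(T).$$
A region of $J[T]$ belongs to $J[T']$ with probability at most $\lambda_T$, so $\mathbb E\,e_\gamma(T')\le\lambda_Te_\gamma(T)$. The expected cost of the partition is therefore at most $d\,\Delta(\gamma)$. The other inequality is Observation 3. ∎

For bounds that do not depend on $d$, we use a weighted form of the spreading metrics of [9, 16]. Fix a location $h(j)\in N(j)$ for each region $j$.

**Definition 7.** A *spreading metric* is a pseudometric $\rho$ on $I$ together with penalties $p\in\mathbb R^J_{\ge0}$ such that
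$$\sum_{j\in J}w_j\big(1-p_j-\rho(i,h(j))\big)^+\le\gamma\qquad\forall i\in I.\tag{3}$$
Its *cost* is $\sum_j(b_j\rho_j+w_jp_j)$, where $\rho_j$ is the diameter of $N(j)$.

Part (a) of the next lemma adapts Lee's analysis [16] of the decomposition of Călinescu, Karloff and Rabani [7]. Part (b) uses the following theorem of Arora, Rao and Vazirani [1], in the form used by Feige, Hajiaghayi and Lee [10].

> **(ARV)** There is an absolute constant $C$ with the following property. Let $\rho$ be a pseudometric on $n\ge2$ points that embeds isometrically in $\ell_1$, and let $u,v$ be independent random points with a common distribution. Then some 1-Lipschitz real function $\varphi$ satisfies $\mathbb E|\varphi(u)-\varphi(v)|\ge\mathbb E\rho(u,v)/(C\sqrt{\log n})$.

**Lemma 8.** *Let $(\rho,p)$ be a spreading metric of cost $L$, and put $\kappa=\min\{2\gamma,|I|\}$.*

*(a) We have $\sigma((1+\varepsilon)\gamma)\le 9\varepsilon^{-1}(1+\ln\kappa)\,L$.*

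*(b) If $\rho$ embeds isometrically in $\ell_1$, then*
$$\sigma((1+\varepsilon)\gamma)\le O\Big(\varepsilon^{-2}\sqrt{\log|I|}\,\log\frac{2w(J)}{\gamma}\Big)L.$$

*Proof.* Put $\delta=\varepsilon/9$. Define the *mass* $m_i$ of location $i$ as the sum of $w_j$ over all regions with $h(j)=i$ and $p_j\le\delta$. By (3), every ball of radius $2\delta$ has mass at most
$$\frac{\gamma}{1-3\delta}\le(1+\varepsilon/2)\gamma.\tag{4}$$
Suppose that all districts of a partition have mass at most $(1+\varepsilon)\gamma$. Their total excess for that budget is then at most
$$\sum_{j:\,p_j>\delta}w_j\le\delta^{-1}\sum_jw_jp_j.\tag{5}$$
It remains to find such a partition with little demand in its cut regions.

(a) Call the locations of positive mass *centers*. Choose $R$ uniformly from $[0,\delta]$ and, independently, a uniformly random order of the centers. Each location joins the first center within distance $R$. The remaining locations form one further district, which has mass zero. By (4), all masses are small enough.

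Fix a region $j$ with $\rho_j\le\delta$. Every center within distance $\delta$ of $N(j)$ lies within distance $2\delta$ of $h(j)$. Masses are integers, so by (4) there are at most $\kappa$ such centers. Sort them by their distance to $N(j)$.

If $j$ is cut, then the first center in the random order whose ball meets $N(j)$ does not cover $N(j)$. For this to be the $t$-th nearest center, $R$ must lie in an interval of length $\rho_j$, and this center must precede the $t-1$ nearer ones. Thus $j$ is cut with probability at most
$$\sum_{t=1}^{\kappa}\frac{\rho_j}{\delta t}\le\frac{(1+\ln\kappa)\rho_j}{\delta}.$$
This bound is trivial if $\rho_j>\delta$. Multiplying by $b_j$, summing and adding (5) proves (a).

(b) Start with the single district $I$. As long as some district $U$ has mass above $(1+\varepsilon)\gamma$, split it as follows.

Draw $u,v\in U$ independently in proportion to mass. By (4), we have $\rho(u,v)>2\delta$ with probability at least $\varepsilon/3$. Take $\varphi$ from (ARV), and let $\alpha_t$ be the fraction of the mass of $U$ on $\{\varphi\le t\}$. Then
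$$\int\alpha_t(1-\alpha_t)\,dt=\tfrac12\mathbb E|\varphi(u)-\varphi(v)|\ge 1/A,\qquad A=O(\varepsilon^{-2}\sqrt{\log|I|}).$$
The thresholds $t$ that cut a region $j\in J[U]$ form an interval of length at most $\rho_j$. Hence some threshold with $\alpha=\alpha_t\in(0,1)$ cuts regions of $J[U]$ whose total $b$-value is at most
$$A\,\alpha(1-\alpha)\sum_{j\in J[U]}b_j\rho_j.$$
Split $U$ at this threshold.

To add up these bounds, fix $j$ and follow the district containing $h(j)$. Each split multiplies its mass by some $\beta\in\{\alpha,1-\alpha\}$, and $\alpha(1-\alpha)\le1-\beta\le\ln(1/\beta)$. The mass starts at no more than $w(J)$ and still exceeds $\gamma$ before the last split. The values $\alpha(1-\alpha)$ therefore sum to at most $1+\ln(w(J)/\gamma)$. So all cut regions together cost at most $A(1+\ln(w(J)/\gamma))L$. Adding (5) proves (b). ∎

**Theorem 9.** *Every instance satisfies*
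$$\sigma((1+\varepsilon)\gamma)\le O\Big(\min\Big\{\frac{\log\kappa}{\varepsilon},\ \frac{\sqrt{\log|I|}}{\varepsilon^{2}}\log\frac{2w(J)}{\gamma}\Big\}\Big)\,\Delta(\gamma).$$

*Proof.* Let $\lambda$ be optimal in Lemma 5. Define
$$\rho(i,i')=\sum_{T:\,i\in T,\ i'\notin T}\lambda_T=\frac12\sum_T\lambda_T\,|\mathbf 1_T(i)-\mathbf 1_T(i')|.$$
The two sums agree because the sets containing any one location have total weight one. Thus $\rho$ embeds in $\ell_1$, and $\rho_j\le\ell_j$.

Let $\theta_T=\gamma/\max\{\gamma,w(J[T])\}$ and $p_j=1-\sum_{T\supseteq N(j)}\lambda_T\theta_T$. The sets that contain $N(j)$ but not $i$ have total weight at most $\rho(i,h(j))$. Therefore
$$\gamma\ge\sum_{T\ni i}\lambda_T\theta_Tw(J[T])=\sum_jw_j\sum_{T\supseteq N(j)\cup\{i\}}\lambda_T\theta_T\ge\sum_jw_j\big(1-p_j-\rho(i,h(j))\big)^+,$$
which is (3). Moreover,
$$\sum_jw_jp_j=\sum_jw_j\ell_j+\sum_T\lambda_Te_\gamma(T)\le\Delta(\gamma).$$
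Hence $(\rho,p)$ has cost at most $2\Delta(\gamma)$, and Lemma 8 applies. ∎

In the random instances of [15], $\gamma$ is a fixed fraction of $w(J)$. For any fixed positive fraction and fixed $\varepsilon$, the factor in Theorem 9 is $O(\sqrt{\log|I|})$. Appendix A shows that this order and the factor $d$ are both optimal.

**Theorem 10.** *(a) For all $d\ge2$ and $\tau>0$ there is an instance of maximum region degree $d$ with $\sigma(2\gamma)>(d-\tau)\Delta(\gamma)$.*

*(b) There are arbitrarily large instances with $\gamma=w(J)/2$ and $\sigma(3\gamma/2)/\Delta(\gamma)=\Omega(\sqrt{\log|I|})$.*

## 4 Realizing the saving by affine rules

The results of Section 3 rest on an exponentially large linear program. We now construct solutions efficiently. An *affine rule* for $c$ is an affine map $\xi\mapsto y(\xi)$ that is non-negative and satisfies (1) for all $\xi\in\mathcal U$. Such a rule certifies that $c$ is robust.

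We start from an assignment of the full demand $b$. Whenever a region has less than its full demand, clients are shifted along fixed paths, which relieves the locations where these paths start. If the paths from a location end in sufficiently many regions, the budget guarantees relief in every scenario.

Introduce a variable $f_P$ for each simple path $P$ in $G$ from a location to a region. Let $f_{ij}$ denote the total flow on paths from $i$ to $j$, and let $\Phi$ be the optimal value of
$$\begin{aligned}
\text{(LP)}\qquad\max\quad&\sum_Pf_P-\gamma\sum_{i\in I}u_i\\
\text{s.t.}\quad&\sum_{P\ni j}f_P\le b_j&&\forall j\in J,\\
&\sum_{i\in I}f_{ij}\le w_j&&\forall j\in J,\\
&f_{ij}\le w_ju_i&&\forall i\in I,\ j\in J,\\
&f,u\ge0.
\end{aligned}$$
In arc variables, with one commodity per location, this program has polynomial size. The first constraint then bounds the flow entering $j$. Flow decomposition gives an optimal solution with polynomially many paths in polynomial time.

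**Lemma 11.** *An optimal solution of (LP) yields a capacity vector $c$ with $c(I)=b(J)-\Phi$ and an affine rule for $c$.*

*Proof.* Let $y^0_{ij}$ be the total flow that traverses the edge $ij$ from $i$ to $j$. By the first constraint, we can increase these values so that $\sum_iy^0_{ij}=b_j$ for all $j$.

For a path $P$, let $\chi^P\in\mathbb R^E$ be $+1$ on edges traversed from a location to a region, $-1$ on edges traversed the other way, and $0$ elsewhere. Its entries sum to one at each end of $P$ and to zero at every other vertex. Let $j(P)$ be the last vertex of $P$.

No flow ends in a region with $w_j=0$. Put $t_j(\xi)=0$ for these regions and $t_j(\xi)=(b_j-\xi_j)/w_j$ for the others. Define
$$y(\xi)=y^0-\sum_Pf_P\,t_{j(P)}(\xi)\,\chi^P.$$
Let $\xi\in\mathcal U$. Since $0\le t_j(\xi)\le1$, we have $y(\xi)\ge0$. The amount assigned from region $j$ is
$$b_j-t_j(\xi)\sum_if_{ij}\ge b_j-t_j(\xi)w_j=\xi_j.$$
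The load of location $i$ is
$$\sum_jy^0_{ij}-\sum_jf_{ij}+\sum_{j:\,w_j>0}f_{ij}\frac{\xi_j-a_j}{w_j}\ \le\ \sum_jy^0_{ij}-\sum_jf_{ij}+\gamma u_i=:c_i.$$
Summing over $i$ gives $c(I)=b(J)-\Phi$. ∎

**Theorem 12.** *In polynomial time one can compute a robust capacity vector $c$ for budget $\gamma$, together with an affine rule, such that*
$$b(J)-c(I)\ \ge\ \frac{\varepsilon\,\sigma((1+\varepsilon)\gamma)}{18(1+\ln\kappa)}\ \ge\ \frac{\varepsilon\,\Delta((1+\varepsilon)\gamma)}{18(1+\ln\kappa)}$$
*holds simultaneously for all $\varepsilon\in(0,1/2]$, where $\kappa=\min\{2\gamma,|I|\}$.*

*Proof.* Take $c$ from Lemma 11. Duality for (LP) gives non-negative numbers $l_j,\pi_j,g_{ij}$ with $\sum_j(b_jl_j+w_j\pi_j)=\Phi$ and
$$\sum_{k\in P\cap J}l_k+\pi_j+g_{ij}\ge1\quad\text{for every path $P$ from $i$ to $j$},\qquad\sum_jw_jg_{ij}\le\gamma\quad\forall i\in I.$$
Give each region $k$ the length $l_k$, and let $\rho$ be the shortest path distance between locations, truncated at one. Then $\rho_j\le l_j$. Put $p_j=\pi_j+l_j$.

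If $\rho(i,h(j))<1$, some path from $i$ to $j$ has length at most $\rho(i,h(j))+l_j$. Hence $g_{ij}\ge(1-p_j-\rho(i,h(j)))^+$. This inequality is trivial if $\rho(i,h(j))=1$. So $(\rho,p)$ is a spreading metric, and its cost is at most $2\Phi$ because $w\le b$. Lemma 8(a) and Observation 3 complete the proof. ∎

No other choice of affine rule avoids the logarithm, even for $d=2$. The proof is in Appendix A.

**Theorem 13.** *For every integer $\gamma\ge6$ there is an instance with $d=2$ and $\Delta(2\gamma)\ge b(J)/3$ in which every $c$ that has an affine rule for budget $\gamma$ satisfies $b(J)-c(I)\le b(J)/\log_2(\gamma/3)$.*

## 5 From capacities to suppliers

Rounding up $c/q$ wastes fewer than $|I|$ suppliers, but this may be the whole saving. We now remove this additive loss under an overlap condition. The condition permits unit demands and arbitrary degrees.

**Definition 14.** For $K\in\mathbb Z_{>0}$, an instance is *$K$-linked* if $b(X(\mathcal P))\ge K(|\mathcal P|-1)$ for every partition $\mathcal P$ of $I$.

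We need two known results. The first is due to Frank, Király and Kriesell [11], building on a theorem of Lovász. The second is the strengthening by L. M. Lovász, Thomassen, Wu and Zhang [17] of Thomassen's weak 3-flow theorem.

> **(FKK)** Suppose that, for every partition $\mathcal P$ of the vertices of a hypergraph, at least $K(|\mathcal P|-1)$ hyperedges meet two or more classes. Then one can select hyperedges and replace each by a pair of its vertices so that these pairs form $K$ edge-disjoint spanning trees. Parallel edges and hyperedges are allowed.

> **(LTWZ)** Let $k\ge3$ be odd and let $H$ be a $(3k-3)$-edge-connected multigraph. For all integers $\beta_i$, $i\in V(H)$, whose sum is divisible by $k$, there is an orientation of $H$ in which outdegree minus indegree is congruent to $\beta_i$ modulo $k$ at every vertex $i$.

**Theorem 15.** *If an instance is $K$-linked with $K\ge12q$, then the worst case solution uses $\lceil b(J)/q\rceil$ suppliers, and*
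$$\Big\lfloor\Big(1-\frac{12q}{K}\Big)\frac{\Delta(\gamma)}q\Big\rfloor\le D(\gamma)\le\Big\lceil\frac{\Delta(\gamma)}q\Big\rceil.$$
*In particular, $K\ge24q$ implies $\lfloor\sigma(\gamma)/(2dq)\rfloor\le D(\gamma)\le\lceil\sigma(\gamma)/q\rceil$.*

*Proof.* Form a hypergraph on $I$ with one hyperedge $N(j)$ for each of the $b_j$ potential clients of each region $j$. By (FKK) we obtain a $K$-edge-connected multigraph $H$ on $I$. Its edges correspond to distinct clients, and each of these clients can be served at both ends of its edge. Let $\partial(T)$ be the number of edges of $H$ with exactly one end in $T$.

Split each of these clients equally between the ends of its edge, and assign every other client to any neighboring location. The resulting loads $c^0$ satisfy
$$c^0(I)=b(J),\qquad c^0(T)\ge b(J[T])+\partial(T)/2\quad\forall T\subseteq I.$$
Let $c^*$ be a robust vector of minimum total, and put $\theta=12q/K$. Obtain $\bar c$ from $(1-\theta)c^*+\theta c^0$ by increasing one entry just enough to make the total a multiple of $q$. Then
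$$\frac{\bar c(I)}q=\Big\lceil\frac{b(J)-(1-\theta)\Delta(\gamma)}q\Big\rceil,\qquad \bar c(T)\ge r_\gamma(T)+\frac\theta2\,\partial(T).\tag{6}$$

Let $k$ be the largest odd integer with $3k-3\le K$. Since $K\ge12$, we have $k>K/3-1\ge K/4\ge3$. We round in two steps.

First, take the vector $k\bar c/q$ and process a spanning tree of $H$ from the leaves to the root. Round each non-root entry to the nearest integer and pass the difference to its parent. The total is a multiple of $k$ and is preserved, so the resulting vector $\beta$ is integral. At most $1/2$ has crossed each edge, and hence $\beta(T)\ge k\bar c(T)/q-\partial(T)/2$.

Second, orient $H$ according to (LTWZ), and let $o_i$ be outdegree minus indegree at $i$. Then $x=(\beta-o)/k$ is integral. As $o(I)=0$ and $o(T)\le\partial(T)$, we obtain $x(I)=\bar c(I)/q$ and
$$qx(T)\ge\bar c(T)-\frac{3q}{2k}\,\partial(T)\ge r_\gamma(T),$$
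using (6) and $3q/k\le\theta$. Thus $qx$ is robust, and
$$\Big\lceil\frac{b(J)-\Delta(\gamma)}q\Big\rceil\le\mathrm{OPT}(\gamma)\le\Big\lceil\frac{b(J)-(1-\theta)\Delta(\gamma)}q\Big\rceil.$$
For the budget $w(J)$ the capacity saving is zero, so $\mathrm{OPT}(w(J))=\lceil b(J)/q\rceil$. Subtracting gives the bounds on $D(\gamma)$. The last claim follows from Theorem 6. ∎

**Remark 16.** Theorem 15 is an existence statement. In the following case the rounding is elementary and runs in polynomial time. Suppose that $G$ is connected and $b_j\ge K(|N(j)|-1)$ for all $j$, where $K\ge q$. Connect each $N(j)$ by a path, and let $H$ consist of $K$ copies of a spanning tree of the union of these paths.

Use the vector of Theorem 12 in place of $c^*$, set $\theta=q/K$, and round $\bar c/q$ directly along the tree. The capacity of a set $T$ drops by at most $q\,\partial(T)/(2K)$, which the slack in (6) absorbs. The resulting placement saves at least $\lfloor(1-q/K)\Phi/q\rfloor$ suppliers.

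**Remark 17.** An overlap of order $q$ is necessary. Let $q\ge2$ and arrange $n$ locations on a path. Consecutive locations share a region with $a_j=b_j=q-1$. Each location also has a private region with $a_j=0$ and $b_j=q+1$, and $\gamma=q+1$.

This instance is $(q-1)$-linked. Every location needs two suppliers, and two per location also suffice in the worst case, so $D(\gamma)=0$. However, a partition into $t$ districts costs at least $(q-1)(t-1)+(q+1)(n-t)$. Theorem 6 therefore gives $\Delta(\gamma)\ge(q-1)(n-1)/2$.

## 6 Applications

### 6.1 Emergency doctors on large maps

The authors of [15] caution against using a single budget on a large map. The following bound quantifies this concern.

**Corollary 18.** *Let the locations and regions be points in the plane, with adjacent points at distance at most one. Suppose that the regions in any axis-parallel unit square have total $w$-value at most $\omega$. If $s=\lfloor\sqrt{\gamma/\omega}\rfloor-2$ is positive, then $\Delta(\gamma)\le4b(J)/s$.*

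*Proof.* Form districts from the cells of a randomly shifted square grid of side $s$. Each set $J[T]$ lies in a square of side $s+2$, so there is no excess. Each region is cut with probability at most $4/s$. Apply Observation 3. ∎

Thus, if the map grows at constant demand density and the budget grows with it, the relative saving tends to zero. Theorem 6 shows that the rate $\gamma^{-1/2}$ is attained. Take the vertices of an $n\times n$ grid as locations and its edges as regions, with $a_j=0$, $b_j=1$ and $\gamma\le n^2/4$. Charge each district its excess and half of its boundary edges.

A district with $|T|\le2\gamma$ has at least $\sqrt{|T|}$ boundary edges, by the edge-isoperimetric inequality for the grid [4]. A larger district is charged at least $|T|-\gamma\ge|T|/2$, since all degrees are at least two. Hence $\sigma(\gamma)\ge n^2/\sqrt{8\gamma}$, and $\Delta(\gamma)=\Omega(b(J)/\sqrt\gamma)$.

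### 6.2 Codes with local checks

Place $b_j$ code symbols in region $j$. Call a linear code *local* if it has a parity check matrix in which every row is supported on the symbols of some neighborhood $N(i)$. The proof below uses the classical relation between matchings and generic matrices. See [12] for the case in which all row supports are prescribed.

**Corollary 19.** *Let $a=0$ and let the instance be $24$-linked. Over every sufficiently large finite field, the largest dimension of a local code of minimum distance greater than $\gamma$ lies between $\lfloor\sigma(\gamma)/(2d)\rfloor$ and $\sigma(\gamma)$.*

*Proof.* By Theorem 15 it suffices to show that this dimension equals $D(\gamma)$ for $q=1$. The distance exceeds $\gamma$ exactly if any $\gamma$ columns of the parity check matrix are independent.

Given such a code, delete redundant rows, and let $x_i$ count the remaining rows belonging to location $i$. Independent columns can be matched to distinct rows along nonzero entries. Hence $x$ is robust, and the dimension is $b(J)-x(I)$.

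Conversely, given a robust integral $x$, take $x_i$ rows with independent indeterminates on the symbols of $N(i)$. Any $\gamma$ columns can be matched to rows, so they have a $\gamma\times\gamma$ minor that is a nonzero polynomial. Over a large field, one substitution keeps all these minors nonzero. The resulting code has dimension at least $b(J)-x(I)$. ∎

The upper bound is the separator argument of [5]. The constructions in [2] are binary, whereas ours needs a large field but makes no geometric or expansion assumption beyond Definition 14.

## 7 Conclusion

We have shown that the capacity saved by a demand budget equals the districting cost up to the optimal factor $d$. Affine rules realize a logarithmic share of the saving for a slightly larger budget, and this order is optimal for them. When neighborhoods overlap sufficiently, integral suppliers retain almost the whole capacity saving.

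Two questions remain open. For fixed $\varepsilon$ and unrestricted degrees, the largest ratio $\sigma((1+\varepsilon)\gamma)/\Delta(\gamma)$ as a function of $\gamma$ alone lies between the orders $\sqrt{\log\gamma}$ and $\log\gamma$. For instances with little overlap, Remark 17 shows that the supplier saving needs a different description.

## A Complexity and tightness results

**Proof of Theorem 4.** A related reduction for vertex separators appears in [16]. Let the sets be $F_1,\dots,F_m\subseteq V$. We may assume $1\le k<m$, and we put $W=|V|$.

Take locations $0,1,\dots,m$. Each $v\in V$ is a region with $a_v=b_v=1$, adjacent to $0$ and to all $i$ with $v\in F_i$. Each location $i\ge1$ has a private region with demand interval $[0,W]$. Set $\gamma=(m-k)W$.

Make the $k$ locations of an optimal selection singleton districts, and put all other locations into one district. There is no excess, and exactly $\mu$ unit regions are cut. So $\Delta(\gamma)\le\mu$.

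Conversely, let $c_0=W-\mu$ and $c_i=W$ for $i\ge1$, so that $c(I)=b(J)-\mu$. Inequality (2) is immediate if $0\notin T$. Otherwise, let $s=|I\setminus T|$ and $U=\bigcup_{i\notin T}F_i$. Then
$$c(T)-r_\gamma(T)=|U|-\mu+(k-s)^+W\ge0,$$
because $|U|\ge\mu$ if $s\ge k$, and $W\ge\mu$. Hence $\Delta(\gamma)=\mu$, attained by an integral vector. Multiplying all demand bounds and the budget by $q$ gives the first claim.

Manurangsi [18] proved the following under the Exponential Time Hypothesis. For some constant $C$ and $g=n^{1/(\log\log n)^C}$, no polynomial-time algorithm, given an $n$-vertex graph and an integer $t$, distinguishes a graph with a $t$-clique from one in which any $t$ vertices span at most $\binom t2/g$ edges.

Use the edges as sets and put $k=\binom t2$. Graphs with at most $k$ edges can be decided directly. In the first case $\mu=t$. In the second, averaging over the $t$-subsets of an optimal union gives $t(t-1)/(\mu(\mu-1))\le1/g$, so $\mu\ge(t-1)\sqrt g$. This gap exceeds every polylogarithmic factor. ∎

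**Proof of Theorem 10(a).** The construction is in the spirit of lower bounds for correlated sampling [3]. We choose integers $m$, $M$ and $n$ in this order, each sufficiently large.

The locations are the $m$-subsets of $[n]$. A *flower* is a family $\{C\cup\{v_1\},\dots,C\cup\{v_d\}\}$ with a *core* $C$ of size $m-1$ and distinct $v_1,\dots,v_d\notin C$. Each flower is a region with $a_j=b_j=1$, adjacent to its members. Let $F$ be the number of flowers. Each location also has a private region with demand interval $[0,F]$. Set $\gamma=F\binom{n-1}{m-1}$.

For each $v\in[n]$, give weight $1/m$ to the set of locations containing $v$. This is a fractional partition without excess. It has $\ell_j=1/m$ for flowers and $\ell_j=0$ for private regions. So $\Delta(\gamma)\le F/m$ by Lemma 5.

Now take an optimal partition for $\sigma(2\gamma)$, and let $\nu$ be the fraction of flowers it cuts. Singleton districts cost $F$, so no district has excess above $F$. Each district therefore has at most $3\binom{n-1}{m-1}$ members. Consequently, two random disjoint $m$-sets share a district with probability $o(1)$ as $n\to\infty$. Sampling an $M$-subset shows that some $B\subseteq[n]$ of size $M$ has both of the following properties:

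- no district contains two disjoint subsets of $B$;
- at most a fraction $\nu+o(1)$ of the flowers inside $B$ is cut.

For every district with a member inside $B$, fix one such member $Z$. Give each $m$-set $A\subseteq B$ in this district the *label* $\min(A\cap Z)$, which is an element of $A$. Call a flower *mixed* if its members do not all have the same label.

An uncut flower can be mixed only if some $v_t$ lies in the set $Z$ of its district. This district is determined by any other member of the flower. Given that member and the core, $v_t$ is uniform among $M-m$ elements. Hence the fraction of mixed flowers inside $B$ is at most
$$\nu'=\nu+o(1)+\frac{dm}{M-m}.$$
By averaging, the same bound holds inside some $B'\subseteq B$ of size $m+d-1$. There, every $(m-1)$-set is the core of exactly one flower.

Two independent uniform $m$-subsets of $B'$ can be transformed into each other by at most $d-1$ exchanges. Choose a shortest such sequence uniformly at random. Conditioned on its length, each exchange is, by symmetry, a uniform pair of members of a uniform flower. The two labels thus differ with probability at most $(d-1)\nu'$. It follows that some label $v$ is carried by a fraction of at least $1-(d-1)\nu'$ of the $m$-sets.

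For each such set $A$, the flower with core $A\setminus\{v\}$ is mixed, since its other members do not contain $v$. These flowers are distinct. The number of $m$-sets in $B'$ is $d/m$ times the number of flowers in $B'$, and so
$$\nu'\ge\frac dm\big(1-(d-1)\nu'\big),\qquad\text{that is,}\qquad\nu'\ge\frac d{m+d(d-1)}.$$
For large $m$, $M$ and $n$ this gives $m\nu>d-\tau$. The claim follows from $\sigma(2\gamma)\ge\nu F$ and $\Delta(\gamma)\le F/m$. ∎

**Proof of Theorem 10(b).** We use the hypercube, which also serves as a gap example in [10]. The regions are the vertices of $\{0,1\}^m$, with $a_j=0$ and $b_j=1$. The locations are its edges, and $\gamma=2^{m-1}$.

For each of the $2m$ facets, the edges meeting it need total capacity at least $\gamma$. Every edge meets $m+1$ facets. Thus every robust $c$ satisfies $(m+1)c(I)\ge m2^m$, and $\Delta(\gamma)\le2^m/(m+1)$.

Consider a partition whose cost for budget $3\gamma/2$ is less than $2^m/8$. The sets $J[T]$ are pairwise non-adjacent in the cube. Each has density at most $7/8$, and together they have density at least $7/8$. Some union of them therefore has density in $[1/8,7/8]$. By Harper's theorem [13], such a set has $\Omega(2^m/\sqrt m)$ outside neighbors, and all of them are cut regions.

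Hence $\sigma(3\gamma/2)=\Omega(2^m/\sqrt m)$. Finally, $\Delta(\gamma)>0$ by Theorem 6, and $m=\Theta(\log|I|)$. ∎

**Proof of Theorem 13.** Take a cubic graph of girth greater than $2\gamma$. Its vertices are the locations and its edges are the regions, with $a_j=0$ and $b_j=1$. Any set of at most $2\gamma$ edges is a forest, so its edges can be assigned to distinct end vertices. Unit capacities are therefore robust for budget $2\gamma$, and $\Delta(2\gamma)\ge|J|-|I|=|J|/3$.

Let $y$ be an affine rule for $c$ and budget $\gamma$. It is non-negative and satisfies (1) on the convex hull of $\mathcal U$. Put $R=\lfloor\log_2(\gamma/3)\rfloor$.

For a vertex $i$, let $B_t(i)$ be the set of edges with an end within distance $t$ of $i$. For an edge $j=ii'$, let $B_t(j)=B_t(i)\cap B_t(i')$. For $t<R$ these sets have fewer than $3\cdot2^R\le\gamma$ elements. Hence
$$\eta^v=\frac1R\sum_{t=0}^{R-1}\mathbf 1_{B_t(v)}$$
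lies in the convex hull of $\mathcal U$ for every $v\in I\cup J$. Also $\eta^j_j=1$ for every $j\in J$.

Let $j$ be incident to $i$. With $B_{-1}(i)=\emptyset$ we have $B_{t-1}(i)\subseteq B_t(j)\subseteq B_t(i)$, so the sets $B_t(i)\setminus B_t(j)$ are pairwise disjoint. Thus $\eta^i-\eta^j=\mathbf 1_A/R$ for some $A\subseteq B_{R-1}(i)$, and $\mathbf 1_A$ is a scenario. Since $y$ is affine,
$$y_{ij}(\eta^j)=y_{ij}(\eta^i)+\frac{y_{ij}(0)-y_{ij}(\mathbf 1_A)}R\le y_{ij}(\eta^i)+\frac{y_{ij}(0)}R.$$
Sum this over all incident pairs $(i,j)$. By (1), the left side is at least $|J|$ and the right side is at most $(1+1/R)\,c(I)$. Therefore
$$b(J)-c(I)\le\frac{|J|}{R+1}\le\frac{b(J)}{\log_2(\gamma/3)}.\qquad∎$$
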